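# A tight query exponent for quantum k-medians with a fixed number of clusters

Claude

*Autonomous unpublished manuscript*

**Abstract** Aïmeur, Brassard and Gambs gave a quantum version of k-medians that, for fixed $k$, makes about $t\,n^{3/2}$ queries to a distance oracle on $n$ points, where $t$ is the number of iterations. We remove the dependence on $t$, which can be linear in $n$. For every fixed $k$, we find a fully converged clustering with $O(n^{2-3/(2k+4)}\log^2 n)$ queries. We prove that this exponent is optimal, even for metric distances, whereas classical algorithms need $\Omega(n^2)$ queries. We also prove that the exponent for a globally optimal clustering is $2-1/(k+1)$, which is strictly larger for every fixed $k\ge2$. All bounds count queries rather than elementary operations.

**Keywords** Clustering · k-medians · Local search · Quantum query complexity · Lower bounds

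## 1 Introduction

Suppose that a laboratory wants to choose a few representatives for a large collection of proteins, and that every comparison of two proteins is expensive. Its quantum computer speeds up each round of the k-medians algorithm, but round after round the representatives keep moving. Can the computer reach a clustering in which nothing moves without going through all these rounds?

Aïmeur et al. (2013, Theorem 5) showed how to update the $k$ medians of $n$ points with $O(n^{3/2})$ queries to a distance oracle, or $O(n^{3/2}/\sqrt k)$ if the clusters are balanced. This cost is paid in each of the $t$ iterations. They asked whether quantum techniques can also accelerate convergence, and left open the gap between their upper bound and a lower bound of $\Omega(n)$.

We answer both questions for every fixed $k$. A converged clustering, not necessarily the one reached from prescribed initial centres, can be found with $O(n^{2-3/(2k+4)}\log^2n)$ queries (Theorem 1). No quantum algorithm has a smaller exponent (Theorem 3). More precisely, let $k\ge2$ and suppose that we are given centres from which the iteration converges within $t\ge\log^2n$ steps. Up to a factor $n^{o(1)}$, the query complexity is then
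$$\min\{\,t\,n^{3/2},\; n^{2-3/(2k+4)}\,\}.$$

Other quantum work has mostly concerned approximation. Brassard et al. (2011) approximate a single median. Kerenidis et al. (2019) approximate the iterations of k-means and Xue et al. (2023) construct coresets, in both cases from Euclidean coordinates. None of these gives an exactly converged clustering from distances alone.

To our knowledge, the best exponent independent of $t$ that follows from earlier work is $2-1/(k+1)$. It comes from applying subset finding (Ambainis 2007; Childs and Eisenberg 2005) to the rows of the distance matrix, and it yields a global optimum. We improve it for all $k\ge2$, for instance from $5/3$ to $13/8$ when $k=2$. We also show that it cannot be improved if a global optimum is required (Theorem 4). The exponent $5/3$ arises similarly in matrix product verification (Buhrman and Špalek 2006; see Senge 2026 for a lower bound). Classical hardness results for locally optimal clustering, such as that of Brauer (2016), concern running time when $k$ is part of the input.

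The paper is organized as follows. Section 2 states the results that we use. Section 3 presents the model and two subroutines, and Sect. 4 gives the clustering algorithms. Section 5 develops four tools, which Sect. 6 combines into lower bounds. Section 7 concludes with a summary and open questions.

## 2 Quantum information processing

### 2.1 Basic notions

A quantum query algorithm alternates oracle calls with unitary operations that do not depend on the input, and ends with a measurement. For a possibly partial Boolean function $\Phi$, we write $Q(\Phi)$ for the least number of queries needed to compute it with error at most $1/3$.

Logarithms are in base 2, and size parameters are assumed to be sufficiently large. Unless stated otherwise, $k$ and $\varepsilon\in(0,1/2)$ are fixed, and hidden constants may depend on them.

### 2.2 Grover's algorithm and lower-bound methods

We use five known facts.

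1. **Search** (Grover 1997; Boyer et al. 1998). With $O(\sqrt n\log(1/\eta))$ queries and error at most $\eta$, one can find a marked element among $n$ or report that none exists.
2. **Amplitude amplification** (Boyer et al. 1998; Brassard et al. 2002). Suppose that the marked part of a state has squared norm $p\in(0,1)$. An iteration flips the sign of the marked part and then reflects about the initial state. The marked part remains proportional to its initial value. If the number of iterations is uniform in $\{0,\dots,J-1\}$ and $J\ge1/(2\sqrt{p(1-p)})$, a measurement gives a marked outcome with probability at least $1/4$.
3. **Polynomials** (Beals et al. 2001). The acceptance probability of a $T$-query algorithm is a polynomial of degree at most $2T$ in the input bits.
4. **Composition** (Høyer et al. 2007; Lee et al. 2011; Kimmel 2013). Let $\Phi$ and $\Gamma$ be partial Boolean functions. Applying $\Phi$ to the values of $\Gamma$ on disjoint blocks has complexity $\Omega(Q(\Phi)Q(\Gamma))$.
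5. **The k-sum problem** (Belovs and Špalek 2013). Given $N$ elements of an abelian group of order at least $N^k$, deciding whether $k$ of them sum to zero requires $\Omega(N^{k/(k+1)})$ queries.

## 3 Quantization of the search for centres

### 3.1 Black-box model

We use the model of Aïmeur et al. (2013). An oracle, which may be queried in superposition, returns $Dist(x,y)$ for two points of a dataset $D_n$ of size $n$. Distances are symmetric and non-negative, with $Dist(x,x)=0$. Our algorithms do not need the triangle inequality.

A *median* of a cluster is a member whose sum of distances to the other members is minimal. The *cost* of a set $S$ of $k$ datapoints, called centres, is $\sum_{x\in D_n}\min_{c\in S}Dist(x,c)$.

An iteration of k-medians attaches each point to a closest centre, each centre being attached to itself. It then replaces every centre that is not a median of its cluster by one that is. Any replacement strictly lowers the cost. We say that the process *converges within $t$ iterations* if at most $t$ iterations replace a centre, however ties are broken.

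**Definition 1** (Stable, swap-optimal and optimal centres) A set of $k$ centres is *stable* if, for some attachment as above, every centre is a median of its cluster. It is *swap-optimal* if replacing one centre by another datapoint never lowers the cost. It is *optimal* if its cost is minimal.

Optimal sets are swap-optimal. Swap-optimal sets are stable, since a better centre for one cluster would give an improving swap. Our main algorithm finds a swap-optimal set, while the matching lower bound applies to all stable sets.

The *row* of a point is the list of its $n$ distances, so a *row query* costs $n$ queries. The rows of $k$ centres determine their cost and their clusters. We order the $k$-sets by cost, breaking ties lexicographically, and write $\mathrm{best}(K)$ for the first $k$-set contained in $K$.

### 3.2 Quantum subroutines

Fix an integer $r\le n$. A *sample* $R$ is a sequence of $r$ independent uniform datapoints. Let
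$$|u\rangle=n^{-1/2}\sum_{x\in D_n}|x\rangle|\mathrm{row}(x)\rangle .$$
Then $|u\rangle^{\otimes r}$ is the superposition of all samples together with their rows. The first subroutine is a simple form of the reflection used by Magniez et al. (2007).

**Lemma 1** (Reflection) *The reflection about $|u\rangle^{\otimes r}$ can be implemented with error $O(n^{-3})$ in norm using $O(\sqrt r\log n)$ row queries.*

*Proof* Given an index $j$ in superposition, $O(1)$ row queries test coherently whether register $j$ is in state $|u\rangle$. The $r$ tested projectors commute. On each joint eigenspace, the test is therefore an oracle for a fixed string of $r$ bits. Compute the AND of this string with error $n^{-6}$ by Fact 1, flip the sign if it is zero, and uncompute. The circuit preserves the eigenspaces and has error $O(n^{-3})$ on each of them. □

Let $p(S)$ be the probability that a sample contains a $k$-set preceding $S$. The second subroutine makes $p(S)$ small, following the minimum-finding method of Dürr and Høyer (1996).

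**Algorithm 1** quant_jump($D_n,k,r$)

```
Choose any k-set S and read its rows
repeat C log n times, for a large constant C
    Call a sample marked if it contains a k-set preceding S
    Prepare the superposition of all samples with their rows
    With probability 1/2, apply j iterations of amplitude amplification,
        where j is uniform in {0, ..., ⌈√r⌉ − 1}
    Measure a sample R; if it is marked, set S = best(R)
Return S
```

**Lemma 2** (Convergence of quant_jump) *Algorithm 1 makes $O(r\log^2n)$ row queries. With probability $1-O(1/n)$, its output satisfies $p(S)<1/r$.*

*Proof* Recognizing a marked sample needs no query, so Lemma 1 gives the query bound. The total error of the reflections is $O(1/n)$, and we may treat them as exact.

If $p(S)\ge1/r$, a round produces a marked sample with probability at least $1/8$. This follows from Fact 2 when $p(S)\le1/2$, and from the unamplified branch otherwise. The sample is then uniform among the marked ones. Order these by their best $k$-sets. A sample in the first half at least halves $p(S)$, so each round does so with probability at least $1/16$. Only $\lfloor\log r\rfloor+1$ halvings are needed, and a Chernoff bound completes the proof. □

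## 4 k-medians

### 4.1 Stable version

Sampling a good starting point and then descending is a classical idea of Aldous (1983), quantized by Aaronson (2006). Its usual analysis bounds the descent by the number of solutions better than the start. That bound is too weak here: many good $k$-sets may share a few points that samples rarely contain. We therefore read some random rows in advance and always optimize over all known rows. This confines the descent to a much smaller family.

**Definition 2** (Resistant set) A $k$-set $S$ is *resistant* if $\mathrm{best}(R\cup S)=S$ with probability at least $1/2$ over a sample $R$.

We count these sets by an argument in the style of Clarkson and Shor (1989).

**Lemma 3** (Few resistant sets) *If $r\to\infty$ and $r=o(n)$, at most $4p(S_0)(n/r)^k$ resistant sets precede any given $k$-set $S_0$.*

*Proof* Let $S$ be resistant, and prescribe a position in the sample for each of its points. The other $r-k$ entries meet $S$ with probability at most $kr/n$. Together with $S$, they contain a set preceding $S$ with probability at most $1/2$. Summing over the prescribed positions gives
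$$\Pr[\mathrm{best}(R)=S]\ \ge\ \frac{r(r-1)\cdots(r-k+1)}{n^k}\Big(\frac12-\frac{kr}n\Big)\ \ge\ \frac14\Big(\frac rn\Big)^k .$$
These events are disjoint for different $S$. Over the sets preceding $S_0$, their probabilities sum to at most $p(S_0)$. □

**Algorithm 2** quant_stable_medians($D_n,k$)

```
Set r = ⌈n^((2k+1)/(2k+4))⌉
Let K be the union of ⌈(k+1) log n⌉ independent samples
Add S0 = quant_jump(Dn, k, r) to K and read all the rows of K
repeat
    Search for x with best(K ∪ {x}) ≠ best(K), with error n^(−k−1)
    If such an x is found, add it to K and read its row
until no x is found
Return best(K) and its clusters
```

**Theorem 1** (Quantum k-medians to convergence) *For every fixed $k$, with probability $1-O(1/n)$, Algorithm 2 returns a swap-optimal, and hence stable, set of centres after $O(n^{2-3/(2k+4)}\log^2n)$ distance queries.*

*Proof* Let $K_0$ be the union of the initial samples. A non-resistant set $S$ satisfies $\mathrm{best}(K_0\cup S)=S$ with probability at most $n^{-k-1}$. With probability at least $1-1/n$, this happens for no such $S$. In that case $\mathrm{best}(K)$ is resistant for every $K\supseteq K_0$, however $K$ was chosen.

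Each successful search then produces a new resistant set preceding $S_0$. By Lemmas 2 and 3, there are at most $4n^k/r^{k+1}$ successful searches. The number of row queries is therefore
$$O\Big(r\log^2n+\Big(1+\frac{n^k}{r^{k+1}}\Big)\sqrt n\log n\Big)=O(r\log^2n),$$
because $r^{k+2}\ge n^{k+1/2}$. All searches are correct with probability $1-O(1/n)$. At the end no swap can improve $\mathrm{best}(K)$, since its result lies in $K\cup\{x\}$ for some $x$. □

Stopping the algorithm when it exceeds this budget makes the query bound hold on every run.

### 4.2 Optimal version

The next bound is essentially that of subset finding (Ambainis 2007; Childs and Eisenberg 2005). We record it for comparison.

**Theorem 2** (Optimal centres) *For fixed $k$, optimal centres can be found with probability $1-O(1/n)$ using $O(n^{2-1/(k+1)}\log^2n)$ distance queries.*

*Proof* Run Algorithm 1 with $r=\lceil(4n^k)^{1/(k+1)}\rceil$. By Lemmas 2 and 3, no resistant set precedes its output. But $\mathrm{best}(D_n)$ is resistant. □

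## 5 Tools for lower bounds

The lower bound mirrors the algorithm. We hide a path of $k$-tuples that is expensive both to follow and to jump into (Sect. 5.1). We then make each bit of this problem almost as expensive to read as a whole row (Sect. 5.2). Finally, we turn the problem into a dataset whose only stable set is the end of the path (Sects. 5.3 and 5.4). Auxiliary notation is local to each subsection.

### 5.1 Following a hidden path

Let $L=k(k+1)$. Take $N$ *items* for each *phase* in $\mathbb Z_L$.

**Definition 3** (Window) A *window* is a tuple $(x_1,\dots,x_k)$ of items with consecutive phases $p+1,\dots,p+k$. Its *successors* are the windows $(x_2,\dots,x_k,x')$ in which $x'$ has phase $p+k+1$.

Each item $x$ has $k$ labels $X_1(x),\dots,X_k(x)\in\mathbb F_2^b$, where $b=\lceil(k+2)\log N\rceil$. Let $\mathrm{xor}(x_1,\dots,x_k)$ be the integer whose binary expansion is $X_1(x_1)\oplus\dots\oplus X_k(x_k)$.

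A *path* consists of distinct items $v_{1-L},\dots,v_m$, where $v_j$ has phase $j$ and $m\le N/4$. The items up to $v_k$ are fixed and public. Each later item is uniform among the unused items of its phase, of which there are at least $N/2$. Given the path, the labels are uniform subject to
$$\mathrm{xor}(v_{j-k+1},\dots,v_j)=m-j\qquad(k<j\le m).\tag{1}$$
Note that each label occurs in at most one of these equations.

**Lemma 4** (Hidden path) *Let $k\ge2$ and $\log^2N\le m\le N^{(k-1)/(2k+4)}$. A quantum algorithm making $T=\lfloor m\sqrt N/(10\log N)\rfloor$ queries, each to all the labels of one item, outputs $v_m$ with probability $o(1)$.*

We measure the algorithm's knowledge by Fourier support, as in Zhandry (2019). Filtering this support before passing to a planted distribution follows Belovs and Špalek (2013) and the framework of Belovs (2026). The additional difficulty here is that the planted tuples overlap and that the algorithm does discover many of them. We handle this with a moving frontier.

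Put $\rho=2T/N$. The hypotheses give $m\le T$ and $mT^{k+1}=o(N^k)$. Hence
$$mT\rho^k=o(1)\qquad\text{and}\qquad m\rho^{k/2}=o(1).\tag{2}$$

We use the phase oracle $\mathsf O$. It multiplies a basis state with query item $x$ and mask $\alpha$ by $(-1)^{\alpha\cdot X(x)}$. A *family* $F$ assigns a vector in the algorithm's space to every path and every label table, whether or not (1) holds. For a fixed path, expand it as
$$F(X)=\sum_{z,\xi}F_{z,\xi}\,(-1)^{\xi\cdot X}|z\rangle .$$
A frequency $\xi$ *touches* an item if it is nonzero on one of that item's labels. The *degree* of $F$ is the largest number of items touched by one of its terms. The oracle changes $\xi$ only at the query item.

A family is *$f$-blind* if it has degree at most $T$ and depends on the path only through the items up to $v_f$. Let $\|F\|_f$ be its root mean square norm when the path is random and only the equations (1) with $j\le f$ are imposed. We write $\|F\|=\|F\|_m$. The oracle and the algorithm's unitaries preserve all these seminorms.

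A *filter* keeps some terms of the expansion and deletes the others. We write $M\le M'$ if $M'$ keeps every term that $M$ keeps. We need the following filters.

- $B_j$ keeps the terms touching $v_j$, and $A_j=1-B_j$.
- $Y_j$ keeps the terms whose query item is $v_j$.
- $Z_f$ keeps the terms that do not touch $k$ consecutive items among $v_{f+1},\dots,v_m$.
- $P_f=A_{f+1}Z_{f+1}$.

**Lemma 5** (Filtered norms) *Assume the hypotheses of Lemma 4, and let $F$ be $f$-blind with $k\le f<m$.*

(i) *Let $M\le P_f$ be a filter that depends on $\xi$ only through which of $v_{f+1},\dots,v_m$ are touched. Let $I\subseteq(f,m]$ be a possibly empty interval of $a+a'\le k$ indices. Suppose that $M\le B_j$ for $a$ of these indices and $M\le Y_j$ for the other $a'$. Then $\|MF\|^2=O(\rho^aN^{-a'})\|F\|_f^2$.*

(ii) *$\|P_fF\|^2\ge\frac12\|F\|_f^2$.*

*Proof* Condition on the items up to $v_f$ and on the labels in the equations $j\le f$. Expand $F$ in the remaining labels. Its coefficients do not depend on the rest of the path, and $\sum|F_{z,\xi}|^2$ averages to $\|F\|_f^2$. The conditioning commutes with $M$, because it fixes no label of an item beyond $v_f$.

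Now fix the whole path and impose all of (1). Two distinct characters $\xi,\xi'$ are orthogonal unless $\xi+\xi'$ equals some nonzero $\alpha_j$ on all labels of equation $j$, for each $j$ in a nonempty set $E\subseteq(f,m]$, and vanishes elsewhere. Consider such a pair, both kept by $M$ for the same $z$, and put $U=\bigcup_{j\in E}[j-k+1,j]$.

Neither character touches $v_{f+1}$, so $U\subseteq[f+2,m]$. For each $j\in E$, the filter $Z_{f+1}$ forces $\xi'$ to vanish on some label of equation $j$. Given $\xi$, this leaves at most $k$ choices for $\alpha_j$. Thus at most $(k+1)^{|U|}$ characters $\xi'$ correspond to given $\xi$ and $U$.

Let $\gamma_U(\xi)$ be the product, over $j\in U\setminus I$, of $\rho^{-1/2}$ if $\xi$ touches $v_j$ and $\rho^{1/2}$ otherwise. Each such $v_j$ is touched by $\xi$ or $\xi'$, so $\gamma_U(\xi)\gamma_U(\xi')\ge1$. Therefore
$$2|F_{z,\xi}F_{z,\xi'}|\le\gamma_U(\xi)|F_{z,\xi}|^2+\gamma_U(\xi')|F_{z,\xi'}|^2 .$$
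It follows that the mean square norm of $MF$ differs from the diagonal sum $\sum M_{z,\xi}|F_{z,\xi}|^2$ by at most
$$\sum_{z,\xi}M_{z,\xi}|F_{z,\xi}|^2\sum_{U\ne\emptyset}(k+1)^{|U|}\gamma_U(\xi),\tag{3}$$
where $U$ ranges over unions of intervals of length $k$.

Next average over the rest of the path, one item at a time. Given the earlier items, $v_j$ is touched by a fixed $\xi$ with probability at most $\rho$. It equals a fixed query item with probability at most $2/N$. Hence, also for $U=\emptyset$,
$$\mathbb E[M_{z,\xi}\gamma_U(\xi)]\le\rho^a(2/N)^{a'}(2\sqrt\rho)^{|U\setminus I|}.$$

Put $\beta=2(k+1)\sqrt\rho=o(1)$. Describing $U$ by the starts and lengths of its maximal runs, we obtain from (2)
$$\sum_U\beta^{|U|}\le\Big(1+\sum_{\ell\ge k}\beta^\ell\Big)^m=1+o(1).\tag{4}$$
For general $I$, there are at most $2^k$ choices of $U\cap I$. All runs of $U\setminus I$ have length at least $k$, except for at most two adjacent to $I$, and these two are determined by their lengths. So $\sum_U\beta^{|U\setminus I|}\le2^k(1-\beta)^{-2}(1+o(1))$. Since $(k+1)^{|U\cap I|}=O(1)$, this proves (i).

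For (ii), take $M=P_f$ and $I=\emptyset$. By (4), the average of (3) is $o(1)\sum|F_{z,\xi}|^2$. Each diagonal term is kept with probability at least $1-\rho-m\rho^k=1-o(1)$. □

*Proof of Lemma 4* Let $D=\lceil2\log N\rceil$. We maintain a frontier $f$ and approximate the algorithm's state, in the seminorm $\|\cdot\|$, by
$$\Psi=\sum_{g=f}^{f+D}P_gF_g .$$
Here $F_g$ is $g$-blind, with degree at most the number of queries made so far. The *weight* of this representation is $w=\sum_g2^{g-f}\|F_g\|_g$. Initially $f=k$, the only term is the initial state, and $w=1$. Input-independent unitaries commute with the $P_g$ and change neither the weight nor the error.

Split the queries into rounds of $\lfloor\sqrt N\rfloor$. We show by induction that each round starts with $w\le2$. The frontier will advance by $D+1$ per round, so all indices below are at most $2k+1+(D+1)(1+T/\lfloor\sqrt N\rfloor)<m$.

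*One query.* We have
$$\mathsf OP_gF_g=P_g\mathsf OF_g+[\mathsf O,A_{g+1}]Z_{g+1}F_g+A_{g+1}[\mathsf O,Z_{g+1}]F_g.\tag{5}$$
The first term has the required form and the same weight as before.

Consider the second term. The commutator $[\mathsf O,A_{g+1}]$ vanishes unless the query item is $v_{g+1}$, so it commutes with filters on later items. Splitting according to the first untouched item after $v_{g+1}$ gives
$$Z_{g+1}=\sum_{h=g+1}^{g+k}P_hB_{g+2}\cdots B_h .$$
The second term is thus $\sum_hP_hG_{g,h}$, where $G_{g,h}=B_{g+2}\cdots B_h[\mathsf O,A_{g+1}]F_g$ is $h$-blind. Moreover,
$$P_hG_{g,h}=[\mathsf O,M]F_g\quad\text{for}\quad M=Y_{g+1}A_{g+1}B_{g+2}\cdots B_hP_h\le Y_{g+1}P_g .$$
Applying Lemma 5(i) to $F_g$ and $\mathsf OF_g$, and then Lemma 5(ii), gives $\|G_{g,h}\|_h=O(N^{-1/2})\|F_g\|_g$. We add $G_{g,h}$ to the new $F_h$. Altogether this multiplies $w$ by at most $1+O(N^{-1/2})$, so $w=O(1)$ throughout the round.

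We discard the third term of (5). To bound it, let $Z^+$ be $Z_{g+1}$ evaluated as though the query item were touched. It commutes with $\mathsf O$. The third term therefore equals $[\mathsf O,M']F_g$, where $M'=A_{g+1}(Z_{g+1}-Z^+)\le P_g$.

This filter keeps only terms in which the query item completes $k$ consecutive touched items. Its pieces $Y_jM'$ have orthogonal ranges for every path and label table. Split each piece into at most $k$ filters according to the first completed interval. Lemma 5(i) applies to each of them with $a=k-1$ and $a'=1$. The discarded term thus has norm $O(\sqrt{m\rho^{k-1}/N})\|F_g\|_g$.

We also discard the terms with index above $f+D$, at a cost of $O(2^{-D}w)$. As long as rounds start with $w\le2$, the error accumulated over all queries is, by (2),
$$O\big(T\sqrt{m\rho^{k-1}/N}+T/N^2\big)=o(1).\tag{6}$$

*End of a round.* Put $f'=f+D+1$. For $f'\le h<f'+k$, let $P_{g,h}$ keep the terms that satisfy three conditions:

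- $v_{g+1}$ is untouched;
- no $k$ consecutive items among $v_{g+2},\dots,v_h$ are all touched;
- $v_{f'+1},\dots,v_h$ are all touched.

Splitting according to the first untouched item after $v_{f'}$ gives $P_g=\sum_hP_hP_{g,h}$. Hence $\Psi=\sum_hP_hF'_h$ exactly, where $F'_h=\sum_gP_{g,h}F_g$ is $h$-blind.

For $h>f'$ we have $P_hP_{g,h}\le P_gB_{f'+1}$, so Lemma 5(i) gives $\|P_hF'_h\|=O(\sqrt\rho\,w)=o(1)$. The true state has norm 1, so (6) now gives $\|P_{f'}F'_{f'}\|\le1+o(1)$. By Lemma 5(ii), the representation with frontier $f'$ has weight at most $\sqrt2+o(1)\le2$. This completes the induction.

*Output.* We may assume that the output is placed in the query register. Lemma 5(i) gives $\|Y_m\Psi\|=O(N^{-1/2})$. Together with (6), this bounds the success probability by $o(1)$. □

### 5.2 Making bits expensive to read

We need an encoding that hides each bit while allowing a product of $k$ bits to be written as a short sum over the integers. We use recursively the secret sharing of Shamir (1979), with the multiplication property exploited by Ben-Or et al. (1988). Sharing over the integers is not perfectly secret, so the quantum lower bound needs its own proof.

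**Lemma 6** (Encoding) *For every $N$ there are a partial Boolean function $\mathrm{Dec}$ on $O(N\log N)$ bits and a positive integer $\Delta=N^{O(1)}$ with the following properties.*

(i) *For $1\le i\le k$, the product $\Delta^i\,\mathrm{Dec}(y_1)\cdots\mathrm{Dec}(y_i)$ equals a fixed linear combination of $O(N\log^kN)$ monomials. Each monomial contains one bit from each of $y_1,\dots,y_i$, and the coefficients are integers of magnitude $N^{O(1)}$.*

(ii) *$Q(\mathrm{Dec})=\Omega(N^{1-\varepsilon})$.*

*Proof* Choose a constant integer $\delta\ge1$ such that $q=k\delta+1$ satisfies $k\le q^\varepsilon$. Take a $q$-ary tree of height $h=\lfloor\log_qN\rfloor$, and let $\Delta=(q!)^h$.

To share $s$, give the root the value $\Delta s$. A node with value $a$ and integer coefficients $r_1,\dots,r_\delta$ gives its $j$th child the value $a+\sum_er_ej^e$. Write $a(r,s)$ for the vector of leaf values. It is linear in $s$ and in the vector $r$ of all coefficients.

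Let $P=2^{O(h)}$ be a power of two, specified below. Whenever $s\in\{0,1\}$ and all leaves lie in $(-P/2,P/2)$, define $\mathrm{Dec}$ to be $s$ on their $\log P$-bit two's complement expansions.

Every polynomial $\phi$ of degree below $q$ satisfies $\phi(0)=\sum_{j=1}^q(-1)^{j+1}\binom qj\phi(j)$. Apply this at each node to the product of $i\le k$ sharing polynomials. It expresses the product of $i$ root values as a fixed integer combination of the $q^h$ products of corresponding leaves, with coefficients $2^{O(h)}$. The case $i=1$ shows that $\mathrm{Dec}$ is well defined. Expanding the leaves into bits proves (i).

For (ii), we first claim that for every set $S$ of fewer than $(\delta+1)^h$ leaves there is an integer vector $r^S$ such that $a(r^S,1)$ vanishes on $S$ and $\|r^S\|_1=2^{O(h)}$.

We use induction on the height, allowing any root value $a$ divisible by $(q!)^h$. Height zero is trivial. Call a child heavy if at least $(\delta+1)^{h-1}$ of its leaves lie in $S$. At most $\delta$ children are heavy, so we may use the polynomial $a\prod_{j\text{ heavy}}(1-x/j)$. Its coefficients are divisible by $(q!)^{h-1}$. Heavy children receive zero, which we propagate to their leaves, and we apply induction to the others. Magnitudes grow by a constant factor per level, which proves the claim.

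Let the integer $W=2^{O(h)}$ bound $\Delta$, the dimension of $r$, all $\|r^S\|_1$, and the sum of the coefficients of $r$ in any leaf. Put $J=100W^2$, and let $P$ be the least power of two above $1000(JW)^2$. Draw the coordinates of $r$ independently from the Fejér distribution
$$\Pr[y]=\frac1{JP}\Big|\sum_{l=0}^{J-1}e^{2\pi\mathrm ily/P}\Big|^2\qquad(-P/2<y\le P/2).$$
Its Fourier transform on $\mathbb Z_P$ is supported on frequencies of magnitude below $J$. Also $\Pr[y]\le P/(4Jy^2)$, so $\Pr[|y|>P/(4W)]\le4W/J$. For $s\in\{0,1\}$, the leaves therefore form a valid encoding of $s$ with probability at least $0.96$.

Suppose that an algorithm computes $\mathrm{Dec}$ with $T$ queries, where $2T<(\delta+1)^h$. For $s\in\mathbb Z_P$, let $A(s)\in[0,1]$ be its average acceptance probability on $a(r,s)\bmod P$. Correctness gives $A(1)-A(0)>1/4$.

By Fact 3, the acceptance probability is a combination of characters, each supported on a set $S$ of at most $2T$ leaves. On $a(r,s)$, such a character has the form $e^{2\pi\mathrm i(\theta\cdot r+\varphi s)/P}$. Substituting $(r^S,1)$ shows that $\varphi\equiv-\theta\cdot r^S\pmod P$. Averaging over $r$ kills the character unless $\theta$ has a representative with $\|\theta\|_\infty<J$.

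Thus $A$ has only frequencies $|\varphi|\le JW$, and its Fourier coefficients have modulus at most 1. Consequently
$$|A(1)-A(0)|\le(2JW+1)\,2\pi JW/P<0.02,$$
a contradiction. Hence $2T\ge(\delta+1)^h\ge(q/k)^h=\Omega(N^{1-\varepsilon})$. □

### 5.3 From windows to selections

**Definition 4** (Selection problem) A *selection problem* consists of disjoint groups $V_1,\dots,V_k$ of at least two *candidates* each, a set of *clients*, and a non-negative integer distance $d(e,x)$ between each client and each candidate. A *selection* picks one $c_i$ from each $V_i$. Its *client cost* is $\sum_e\min_id(e,c_i)$. It is *settled* if the clients can be attached to closest selected candidates so that each $c_i$ minimizes, within $V_i$, the sum of distances to its clients.

A median update sees only the clients of one cluster, and so it can overlook an improving swap. The next construction arranges the ties so that the swaps we need are seen.

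**Lemma 7** (Simulation) *Suppose that, on each of the $L$ phase sequences, a function of windows has the form*
$$\mathrm{val}(x_1,\dots,x_k)=\sum_{e=1}^Rw_e\prod_{i=1}^ku_{e,i}(x_i).$$
*Here the $w_e$ are fixed integers of magnitude at most $W$, and each $u_{e,i}(x)$ is $0$, $1$ or a specified input bit. Then there is a selection problem with $O(N+R)$ candidates and clients in which every window is a selection. Its distances are polynomially bounded in $R$ and $W$, and each depends on at most one input bit. Moreover:*

(i) *every settled selection is a window having no successor of smaller value;*

(ii) *a window has smaller client cost than any window of larger value and any selection that is not a window.*

*Proof* We first make the weights positive. Write $-\prod_iu_i$ as $-1$ plus the other $2^k-1$ products of factors $u_i$ or $1-u_i$. After adding a constant term, we have expressed $K+\mathrm{val}$ by $O(R)$ terms with positive integer weights, using the same constant $K$ for all phase sequences. Let $\Theta$ be 2 plus the sum of all these weights, and put $H=\Theta+5k$.

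Group $V_i$ contains the items whose phase is $i$ modulo $k$. Those of phase exactly $i$ are its *home* items. Add two candidates $z,z'$ to $V_1$.

A *pattern* $p=(p_1,\dots,p_k)$ specifies one phase for each group. If $p$ is the pattern of a window, its terms are those above, and its *owner* is the group of the window's first item. Any other pattern is *broken*. It has owner $V_1$ and a single term, with weight $H$ and all factors equal to 1.

Create a client for each term. An item *misses* this client if its phase belongs to the term's pattern and its factor equals 1. Otherwise it *covers* the client. The clients missed by all members of a window thus have total weight $K+\mathrm{val}$.

For each pattern $p$, the $k$ arcs $(p_i-k,\dots,p_i-1)$ use at most $k(k-1)<L$ edges of the cycle $\mathbb Z_L$. By cutting an unused edge, we can rank the phases from $1$ to $L$ so that ranks decrease along every arc.

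Let $1/\eta$ be $10(L+1)$ times the number of term clients. A client with pattern $p$ and weight $w$ has distance

- $w$ to an item of the owner that misses it, and $w+\eta$ to any other item that misses it;
- $\eta$ times the rank of the item's phase, to an item that covers it;
- $0$ to $z$, and $\eta(L+1)$ to $z'$.

The contributions involving $\eta$ total at most $1/10$ in any sum over clients. Finally, add clients $a_1$ and $a_j,a'_j$ for $2\le j\le k$, with the following distances. Unlisted distances equal $H$.

| Client | Item of $V_1$ | $z$ | $z'$ | Home item of $V_j$ | Other item of $V_j$ |
|---|---|---|---|---|---|
| $a_1$ | 0 | $\Theta+1$ | $\Theta$ | $H$ | $H$ |
| $a_j$ | 0 | 3 | 3 | 1 | 2 |
| $a'_j$ | 0 | 2 | 4 | 1 | $H$ |

Multiplying by $1/\eta$ makes all distances integers; we argue before this scaling. A window has client cost between $K+\mathrm{val}$ and $K+\mathrm{val}+1/10<\Theta$. Every other selection costs at least $\Theta$. This proves (ii).

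For (i), we first give an improving replacement for each selection that is not a window.

1. Suppose that $c_1=z$ and some $c_j$, $j\ge2$, is not a home item. Its only client is $a_j$, so replacing it by a home item gains 1.
2. Suppose that $c_1=z$ and all the others are home items. Then $z$ serves only $a_1$ and the term clients. Replacing it by $z'$ gains at least $9/10$.
3. Suppose that $c_1=z'$ and some $c_j$, $j\ge2$, is not a home item. Then $z'$ serves $a'_j$. Replacing it by $z$ gains 2 there and loses only 1, on $a_1$.
4. Suppose that $c_1=z'$ and all the others are home items. Then $z'$ serves $a_1$ and the term clients missed by all the others. Replacing it by an item of phase 1 completes a window. This gains $\Theta$ and loses at most $K+\mathrm{val}+1/10<\Theta$.
5. Suppose that the selection consists of items with a broken pattern. Then $c_1$ serves the client of that pattern. Replacing $c_1$ by $z$ gains at least $H-(\Theta+1)-5(k-1)=4$.

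It remains to consider a window $\omega$ with a successor $\omega'$ of smaller value. The successor replaces the first item $x\in V_i$ by some $x'\in V_i$. Since $V_i$ is the owner, $x$ serves all clients missed by the whole of $\omega$. Its sum of distances is therefore at least $K+\mathrm{val}(\omega)$.

Now let a client of $x$, with pattern $p$, be missed by $x'$. Then $x$ has phase $p_i-k$ and covers it. The other members of $\omega$ have phases $p_i-k+1,\dots,p_i-1$, all of smaller rank. They must all miss the client, since otherwise it would not be attached to $x$. So the client is missed by the whole of $\omega'$.

The clients in the table contribute nothing, being at distance zero from every item of $V_1$. Hence the sum of distances from $x'$ to the clients of $x$ is at most $K+\mathrm{val}(\omega')+1/10<K+\mathrm{val}(\omega)$, and $\omega$ is not settled. □

### 5.4 From selections to datasets

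In k-medians any point can be a centre, and we must exclude accidental stable sets, such as those with singleton clusters. We do so by adding many evenly spaced points on a line. In this subsection, constants do not depend on $k$.

**Lemma 8** (Embedding) *There is an absolute constant $C$ with the following property. Consider a selection problem with $s$ candidates and clients in total and distances at most $G\ge1$. For every $n\ge Ck^{10}s$, its candidates and clients extend to a dataset of $n$ points with an integer metric polynomially bounded in $n$ and $G$. Each distance depends on at most one value $d(e,x)$, and:*

(i) *every stable set of centres is a settled selection;*

(ii) *of two selections with different client costs, the one with smaller client cost has smaller cost;*

(iii) *if the centres form a selection, every median of the cluster of $c_i$ lies in $V_i$.*

*Proof* Let $\Lambda=C_1k^4s$ for a large integer constant $C_1$, and take $C$ much larger than $C_1$. Put $n_0=n-s$, $\tau=1/(5nG)$ and $\gamma_i=(2i-1)/(2k)$.

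Add $n_0$ *background* points at positions $(j-\frac12)/n_0$ in $[0,1]$. Give the candidates of $V_i$ positions within $\tau$ of $\gamma_i$, and give the clients positions in $[0,\tau]$. Choose all positions distinct, with a common denominator polynomial in $n$ and $G$. For distinct points, define $d_0$ to be

- the distance between their positions, if at least one is a background point;
- $-\lceil\Lambda/(|V_i|-1)\rceil$, if both lie in $V_i$;
- $d(e,x)/G$, for a client $e$ and a candidate $x$;
- $1$ otherwise.

Set $Dist=3\Lambda+d_0$ off the diagonal. These values lie in $[2\Lambda,4\Lambda]$, so they form a metric, which we can scale to integers. The added constant affects neither attachments, medians nor comparisons of costs. We therefore work with $d_0$.

Take a stable set whose centres have positions $y_1<\dots<y_k$. Let $I_i$ be the Voronoi interval of $y_i$ in $[0,1]$, with midpoint $m_i$. Apart from endpoints, the background points of cluster $i$ are exactly those in $I_i$. By comparison with an integral, their sum of distances to a position $y\in I_i$ is
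$$n_0\big(|I_i|^2/4+(y-m_i)^2\big)+O(1).\tag{7}$$
For every $y\in[0,1]$, this sum is at least $n_0|I_i|^2/4-O(1)$.

If $|I_i|>2/n_0$, compare centre $i$ with a background point nearest to $m_i$, which belongs to its cluster. By (7), $n_0(y_i-m_i)^2$ is $O(\Lambda)$, and it is $O(s)$ if the centre is not a candidate. Both bounds are immediate when $|I_i|\le2/n_0$.

Put $e_i=y_i-\gamma_i$, $e_0=-e_1$ and $e_{k+1}=-e_k$. Then
$$e_{i-1}-2e_i+e_{i+1}=4(m_i-y_i).$$
The piecewise linear interpolation of the $e_i$ vanishes at $1/2$ and at $k+1/2$. Summing the second differences twice gives $|e_i|=O(k^2\sqrt{\Lambda/n_0})\le1/(10k)$. Hence no centre is a client. If centre $i$ is a candidate, it lies in $V_i$, and so $|e_i|\le\tau$.

Repeat the summation on each stretch delimited by candidate centres or by the two ends. The interior centres of a stretch are not candidates, so we get the sharper bound
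$$|e_i|\le\tau+O(k^2\sqrt{s/n_0})\quad\text{for all }i.\tag{8}$$
The same bound holds for $m_i-\gamma_i=(e_{i-1}+2e_i+e_{i+1})/4$.

It follows that the candidates in cluster $i$ are exactly those of $V_i$. By (7) and (8), each of them has sum of distances at most $n_0|I_i|^2/4+O(k^4s)-\Lambda$ within the cluster, with a constant independent of $C_1$. Any other member has sum at least $n_0|I_i|^2/4-O(1)$. For large $C_1$, all medians thus lie in $V_i$, and the stable set is a selection. Every selection satisfies (8), so the same comparison proves (iii).

Finally, the sums of two members of $V_i$ within cluster $i$ differ by $1/G$ times the difference of their client sums, up to an error of $2\tau n<1/G$. Client sums are integers, so a stable selection is settled. The same estimate applies to the costs of two selections and gives (ii). □

## 6 Lower bounds for k-medians

All bounds in this section concern algorithms with success probability at least $2/3$.

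### 6.1 Stable version

**Theorem 3** (Lower bound for convergence) *For fixed $k\ge1$ and $\varepsilon>0$, finding a stable set of $k$ centres requires $\Omega(n^{2-3/(2k+4)-\varepsilon})$ quantum queries, even for metrics with integer distances $n^{O(1)}$.*

*For $k\ge2$ and any integer $t\ge\log^2n$, it requires*
$$\Omega\big(n^{-\varepsilon}\min\{t\,n^{3/2},\,n^{2-3/(2k+4)}\}\big)$$
*queries, even given centres from which k-medians converges within $t$ iterations.*

*Proof* For $k=1$, stable means optimal, and the claim is a case of Theorem 4 below. For $k\ge2$, the second assertion implies the first. Put
$$N=\lfloor n/\log^{k+2}n\rfloor,\qquad m=\min\{t,\lfloor N^{(k-1)/(2k+4)}\rfloor\}.$$

*The hard function.* Call a label table *valid* if it satisfies (1) for some path and every window not appearing in (1) has xor at least $m+L$. The equations use disjoint sets of $k$ labels, so the xor of any other window is uniform in the distribution of Sect. 5.1. A random table is therefore invalid with probability at most $LN^k(m+L)/2^b=O(1/N)$.

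In a valid table, $v_m$ is the last item of the only window with xor zero. By Lemma 4, some bit $\Phi$ of its name, viewed as a partial function of the label bits, satisfies $Q(\Phi)=\Omega(m\sqrt N/\log^3N)$. Otherwise, $O(\log N)$ repetitions for each of the $O(\log N)$ bits would find $v_m$ too quickly.

Encode every label bit by Lemma 6. By Fact 4, computing $\Phi$ from the encoded table requires
$$\Omega(mN^{3/2-\varepsilon}/\log^3N)\tag{9}$$
queries.

*The values of windows.* Give a window the value $m-j$ if it ends with $v_j$ for some $1-L\le j\le0$, or if it ends with $v_1,\dots,v_j$ for some $1\le j\le k$. These $L+k$ conditions are mutually exclusive and involve only public items. Give every other window its xor as value.

Every window except the last one in (1) has a successor of smaller value. Indeed, a window that has value $m-j>0$ by one of these conditions or by (1) is improved by appending $v_{j+1}$. Any other window has value at least $m+L$. It is improved by appending the item among $v_{1-L},\dots,v_0$ that has the required phase.

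Each of the $L+k$ conditions is a product of fixed indicators of single items. Each bit of an xor is an integer multilinear polynomial in $k$ label bits, one from each item. By Lemma 6(i), $\Delta^k$ times the value thus has the form required by Lemma 7, with $R=O(N\log^{k+1}N)$ and $W=N^{O(1)}$.

*The dataset.* Lemmas 7 and 8 now give a metric on $n$ points whose only stable set is $\{v_{m-k+1},\dots,v_m\}$. A distance query is simulated by two queries to the encoded table. Finding the stable set reveals $\Phi$, so (9) gives the claimed bound after adjusting $\varepsilon$.

It remains to check the promise. Start k-medians from the public centres $v_1,\dots,v_k$. By Lemma 8(iii), it visits only selections. By Lemmas 7(ii) and 8(ii), the only selections cheaper than the start are the $m-k$ windows in (1). It therefore converges within $m-k\le t$ iterations. □

The construction also shows that $t$ can be linear in $n$ for fixed $k\ge2$. Take a valid table with $m=\lfloor N/4\rfloor$ and leave its labels unencoded, so that $n=O(N)$. Any centre replaced in an iteration would lower the cost if replaced alone. The only cheaper selection differing from the current window in one centre is the next window of the path. From $v_1,\dots,v_k$, the process thus takes $m-k=\Omega(n)$ iterations.

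**Corollary 1** (Growing number of clusters) *If $k\to\infty$ and $k=n^{o(1)}$, finding a stable set requires $n^{2-o(1)}$ quantum queries.*

*Proof* Fix $k_0\ge2$ and take the selection problem above with $k_0$ groups and $N=\lfloor n/(k^{10}\log^{k_0+2}n)\rfloor=n^{1-o(1)}$. Add $k-k_0$ groups of two candidates, farther from every client than all the original candidates. A settled selection restricts to a settled selection of the original problem. Lemma 8 and (9) give the lower bound $n^{2-3/(2k_0+4)-\varepsilon-o(1)}$, where $k_0$ and $\varepsilon$ are arbitrary. □

### 6.2 Optimal version

**Theorem 4** (Lower bound for optimal centres) *For fixed $k\ge1$ and $\varepsilon>0$, finding an optimal set of $k$ centres requires $\Omega(n^{2-1/(k+1)-\varepsilon})$ quantum queries, even for metrics with integer distances $n^{O(1)}$.*

*Proof* Let $N=\lfloor n/\log^{k+2}n\rfloor$. Give each window with phases $1,\dots,k$ its xor as value, and give all other windows the value 1. Let $\Phi$ indicate whether some window has value zero.

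Take an instance of k-sum with $kN$ elements of $\mathbb F_2^b$, noting that $2^b\ge(kN)^k$. Distribute the elements randomly among the labels $X_i(x)$ with $x$ of phase $i$. A solution becomes a window of value zero with probability at least $k!/k^k$, and no false solution is created. Fact 5 therefore gives $Q(\Phi)=\Omega(N^{k/(k+1)})$. After the encoding of Lemma 6, Fact 4 gives the bound $\Omega(N^{2-1/(k+1)-\varepsilon})$.

Apply Lemmas 7 and 8 to $\Delta^k$ times the value. An optimal set is stable, so it is a selection. By part (ii) of both lemmas, it is a window of minimum value. Reading its encoded labels determines $\Phi$ with $O(N\log^2N)$ further queries, which is negligible. □

### 6.3 Classical version

**Theorem 5** (Classical lower bound) *For fixed $k$, a randomized classical algorithm needs $\Omega(n^2)$ queries to find a stable set, even for metrics.*

*Proof* Take $N=\Theta(n)$ clients and $N$ candidates in $V_1$. All distances between them are 1, except for one hidden zero. Each other group has two candidates, at distance 2 from every client. A settled selection must contain the candidate with the zero, after which $N$ more queries locate the zero itself. This search needs $\Omega(N^2)$ classical queries, and Lemma 8 transfers the bound. □

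## 7 Conclusion and future avenues of research

### 7.1 Comparison between classical and quantum algorithms

Table 1 collects the results. For fixed $k$, the largest possible gain in worst-case queries over the best classical algorithm for a converged clustering is $n^{3/(2k+4)+o(1)}$. For $k\ge2$, the method of Aïmeur et al. has the optimal exponent when $\log^2n\le t\le n^{(k-1)/(2k+4)}$. For larger $t$, Algorithm 2 does.

**Table 1** Query complexity for fixed $k$

| Centres required | Classical | Quantum |
|---|---|---|
| Stable | $\Theta(n^2)$ | $n^{2-3/(2k+4)\pm o(1)}$ |
| Swap-optimal | $\Theta(n^2)$ | $n^{2-3/(2k+4)\pm o(1)}$ |
| Optimal | $\Theta(n^2)$ | $n^{2-1/(k+1)\pm o(1)}$ |

### 7.2 Other research avenues

Our algorithms store many rows and optimize over them by exhaustive search, so they use $n^{O(k)}$ operations besides queries. We do not know whether their running time can be brought close to their query complexity. It also remains open to remove the $n^{o(1)}$ gaps, to treat $k$ polynomial in $n$, and to determine the exponents for points in low-dimensional Euclidean space.
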